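\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{mathtools}
\usepackage{amsfonts}
\usepackage{amssymb}

\newcommand{\st}{\mathcal{X}}
\newcommand{\fs}{\mathcal{F}}
\newcommand{\gd}{\mathcal{G}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\dft}{\mathbf{v}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\ind}{\textnormal{ind}}
\newcommand{\vp}{\varphi}
\newcommand{\concept}[1]{\textbf{#1}}
\DeclarePairedDelimiter\norm{\lVert}{\rVert}
\DeclareMathOperator{\id}{id}

\newtheorem{Def}{Definition}
\newtheorem{Lem}{Lemma}
\newtheorem{Th}{Theorem}
\newtheorem{Rem}{Remark}

\title{\LARGE \bf
A Short Proof of the Poincar\'{e}-Hopf Theorem for Hybrid Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given of Kvalheim's Poincar\'{e}-Hopf theorem for hybrid
systems, under its original hypotheses. The state space is a compact, locally
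contractible subset of a manifold with corners, and the guard is any compact
subset of it. Off the guard, a locally Lipschitz vector field generates a local
semiflow with finitely many equilibria, all interior. One elementary inequality
both locates the fixed points of a small-time map and gives its indices at the
equilibria. Neither Yorke's bound on periods nor the Lefschetz theorem is
assumed, and the well-definedness of the guard index needs no separate proof.
\end{abstract}

\section{Introduction}\label{sec:intro}

If a vector field on a closed manifold has isolated zeros, then their indices add
up to the Euler characteristic. Kvalheim \cite{kvalheim} extended this theorem of
Poincar\'{e} and Hopf to hybrid systems, whose states flow until they meet a guard
set and then jump. Such systems model mechanisms with impacts, and their state
spaces and guards are often singular. The extension (Theorem~\ref{th:main} below)
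allows for this. It corrects the classical formula by one integer, the guard
index, which is the fixed point index near the guard of a certain small-time map.

The only earlier proof we know is the one in \cite{kvalheim}. It has four
ingredients:
\begin{enumerate}
\item[(a)] Yorke's lower bound on periods \cite{yorke}, to find the fixed points
of the small-time map;
\item[(b)] a piecewise homotopy, involving the limit of normalized displacements
as time tends to zero, to compute the indices at the equilibria;
\item[(c)] a homotopy through a family of semiflows, with a further appeal to
Yorke's bound, to show that the guard index is well defined;
\item[(d)] the Lefschetz theorem for Euclidean neighborhood retracts
\cite{dold65}.
\end{enumerate}
We keep Kvalheim's plan of adding up the fixed point indices of the small-time
map. We replace (a) and (b) by a single inequality whose proof takes three
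sentences. Step (c) disappears, because we obtain the formula for every choice
made in the definition of the guard index. Of (d) we need only the case of the
identity map. That case is classical, but it is also the case of
Theorem~\ref{th:main} in which the guard is the whole space, so we prove it
directly (Lemma~\ref{lem:identity}). The same tools give Kvalheim's formula for
locally contractible inflowing guards (Theorem~\ref{th:inflowing}), without the
Lyapunov function, Wa\.{z}ewski's theorem, or \v{C}ech cohomology used in
\cite{kvalheim}.

Several of the ideas have long histories. In Euclidean space, the relation between
the index of a small-time map and the degree of the vector field is
Krasnosel'skii's formula \cite{kras} (see also \cite{ck}). Indices of sets of
equilibria were defined through small-time maps by Srzednicki \cite{srz} and
Hirsch \cite[Sec.~3]{hirsch}. Our inequality is a routine estimate of Gronwall
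type. It implies Yorke's bound with a worse constant; for the sharp bound see also
\cite{bfm}. The proof of Lemma~\ref{lem:identity} follows Hopf's idea of matching
indices with the diagonal entries of a chain map \cite{hopf} (cf. \cite{ab}),
arranged so that fixed points need not be isolated. The proof of
Theorem~\ref{th:inflowing} adapts the classical computation of the index of an
asymptotically stable equilibrium \cite[Sec.~52]{kz}.

\section{Main result}

\subsection{Hybrid systems}
We use the terminology of \cite{kvalheim}. A \concept{hybrid system} has a
\concept{state space} $\st$ divided into a closed \concept{guard set} $\gd$ and a
\concept{flow set} $\fs=\st\setminus\gd$. Points of $\fs$ move by a local semiflow
$\vp$, and points of $\gd$ jump by a possibly multivalued \concept{reset}. The
reset enters neither the statements nor the proofs.

\subsection{Motivation: comparison with an Euler step}
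To define the guard index, one slows the vector field down to a field $\w$ that
vanishes on $\gd$ and takes the time-$\tau$ map $f$ of $\w$. It is natural to
compare $f(x)$ with the Euler step $x+\tau\w(x)$. The usual error bound
$O(\tau^2)$ is too weak near the zeros of $\w$, where the step itself is tiny. But
for small $\tau$ the error is at most \emph{half the length of the step}, at all
points at once. So $f$ fixes exactly the zeros of $\w$, and it moves every other
point in roughly the direction of $\w$.

\subsection{Statement of results}
The following are Theorems 1 and 2 of \cite{kvalheim}. The terms in them,
including the guard index $\Xi_\dft(\gd)$, are defined in \S\ref{sec:prelim}.

\begin{Th}\label{th:main}
Let $M$ be a smooth manifold with corners, whose components may differ in
dimension. Let $\gd\subset\st\subset M$ be compact sets, with $\st$ locally
contractible. Let $\dft\colon\st\to TM$ be a locally Lipschitz vector field whose
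restriction to $\fs=\st\setminus\gd$ generates a continuous local semiflow $\vp$
on $\fs$. Suppose that $Z\coloneqq\fs\cap\dft^{-1}(0)$ is finite, and that each of
its points has a neighborhood in $M$ contained in $\st\setminus\partial M$. Then
$\st$ has finitely generated singular homology, $\Xi_\dft(\gd)$ is well defined,
and
\begin{equation}\label{eq:main}
\sum_{z\in Z}\ind_{(-\dft)}(z)=\chi(\st)-\Xi_\dft(\gd).
\end{equation}
\end{Th}

\begin{Th}\label{th:inflowing}
In the setting of Theorem~\ref{th:main}, let $\gd$ be locally contractible and
inflowing. Then $\gd$ also has finitely generated singular homology, and
\eqref{eq:main} holds with $\Xi_\dft(\gd)=\chi(\gd)$.
\end{Th}

\section{Preliminaries}\label{sec:prelim}

\subsection{Standard notions}
A space $Y$ with finitely generated singular homology has \concept{Euler
characteristic} $\chi(Y)=\sum_k(-1)^k\dim H_k(Y;\Q)$. A space is \concept{locally
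contractible} if every neighborhood of a point contains a smaller one that can be
contracted within the larger. A \concept{Euclidean neighborhood retract (ENR)} is
a space homeomorphic to a retract of an open subset of some $\R^N$. Every compact,
locally contractible subset of $\R^N$ is a retract of an open neighborhood
\cite[Thm~A.7]{hatcher}.

A continuous \concept{local semiflow} on $\fs$ is a continuous map
$(t,x)\mapsto\vp^t(x)\in\fs$, defined on an open neighborhood of $\{0\}\times\fs$
in $[0,\infty)\times\fs$, such that $\vp^0=\id$ and
$\vp^{t+s}=\vp^t\circ\vp^s$, with equality of domains. It is a \concept{semiflow}
if it is defined for all $t\geq0$. Its \concept{generator} is
$\frac{\partial}{\partial t}\vp|_{t=0}$. If the generator is continuous, then
orbits have continuous right derivatives and so are $C^1$ integral curves.

We write $\deg(u,D)$ for the Brouwer degree over $0$ of a map $u$ from an open set
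$D\subset\R^k$ to $\R^k$. The \concept{index} $\ind_{\dft}(z)$ of an isolated
interior zero is $\deg(\dft,B)$, computed in any chart on a small ball $B$ about
$z$. It is $1$ if $z$ is an isolated point of $M$.

Let $U$ be open in an ENR $Y$, and let $f\colon U\to Y$ be continuous with compact
fixed point set. The \concept{fixed point index} $I(f,U)$ is an integer with the
following basic properties \cite{dold65}, \cite[Sec.~VII.5]{dold}. None of them
depends on the Lefschetz theorem.
\begin{enumerate}
\item[(I1)] If a homeomorphism identifies $Y$ with an open subset of $\R^k$, then
$I(f,U)=\deg(\id-f,U)$. For $k=0$ this is the number of fixed points.
\item[(I2)] If each fixed point lies in exactly one of finitely many open sets
$U_j\subset U$, then each $I(f,U_j)$ is defined and $I(f,U)=\sum_j I(f,U_j)$.
\item[(I3)] The index is constant along a homotopy $f_s\colon U\to Y$,
$0\leq s\leq1$, for which $\{(s,x):f_s(x)=x\}$ is compact.
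\item[(I4)] If $f(U)$ lies in an ENR $A\subset Y$, then $I(f,U)$ equals the index
of $f\colon U\cap A\to A$. (This is commutativity, applied to the inclusion of
$A$.)
\end{enumerate}

\subsection{The index of the identity}
A reader who grants the Lefschetz theorem, as \cite{kvalheim} does, may skip the
next proof. It uses cellular homology and two textbook facts. First, every map
between CW complexes is homotopic to a cellular one \cite[Thm~4.8]{hatcher}.
Second, by linear algebra, an endomorphism of a finite-dimensional chain complex
has the same alternating sum of traces on chains as on homology
\cite[Sec.~2.C]{hatcher}.

\begin{Lem}\label{lem:identity}
A compact, locally contractible set $Y\subset\R^N$ has finitely generated singular
homology, and $I(\id_Y,Y)=\chi(Y)$.
\end{Lem}

\begin{proof}
After rescaling, the finite complex $P$ formed by the unit lattice cubes that meet
$Y$ has a retraction $\rho\colon P\to Y\subset P$. Then $\rho_*$ projects
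$H_\bullet(P)$ onto a copy of $H_\bullet(Y)$. Hence $H_\bullet(Y)$ is finitely
generated, and the alternating sum of the traces of $\rho_*$ over $\Q$ is
$\chi(Y)$.

Let $h\colon P\to P$ apply to each coordinate a continuous nondecreasing function
that equals $j$ near each integer $j$. Since $h$ maps each closed cell into
itself, it is cellular and linearly homotopic to $\id_P$. Put $g=g_0\circ h$,
where $g_0\colon P\to P$ is a cellular map homotopic to $\rho$. Like $h$, the map
$g$ sends a \emph{neighborhood} of each skeleton $P^k$ into $P^k$.

For an open $k$-cell $e$, let $W_e$ be the interior of $g^{-1}(e)$ in $P$. Since
$e$ is open in $P^k$, the property just noted shows that $W_e$ contains
$D_e\coloneqq e\cap g^{-1}(e)$. So the disjoint sets $W_e$ cover the fixed points
of $g$, and (I1)--(I4) give
\begin{align*}
I(\id_Y,Y)&=I(\rho,P)=I(g,P)\\
&=\sum_e I(g,W_e)=\sum_e\deg(\id-g,D_e).
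\end{align*}

Let $d_e$ be the coefficient of $e$ in the cellular chain $g_\#(e)$. If $k=0$, the
term for $e$ is $d_e$. If $k>0$, view $e$ as an open cube centered at $0\in\R^k$.
Points near $\partial e$ are sent into $P^{k-1}$, so $\overline{D_e}\subset e$,
and therefore $g(\partial D_e)\subset\partial e$. Thus $sx-g(x)\neq0$ for
$x\in\partial D_e$ and $0\leq s\leq1$, and
\[
\deg(\id-g,D_e)=\deg(-g,D_e)=(-1)^k\deg(g,D_e).
\]
Here $\deg(g,D_e)$ is the degree of the induced map of spheres
$\overline e/\partial e\to P^k/(P^k\setminus e)$, computed over the center of $e$,
so it equals $d_e$. We obtain $I(\id_Y,Y)=\sum_e(-1)^{\dim e}d_e$. This is the
alternating sum of the traces of $g_\#$, hence of $g_*=\rho_*$, so it equals
$\chi(Y)$.
\end{proof}

\subsection{Guard index and inflowing guards}
From now on the hypotheses of Theorem~\ref{th:main} are in force. Finitely many
charts and bump functions embed a neighborhood of $\st$ smoothly in some $\R^N$,
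so we may assume $M\subset\R^N$. By compactness, $\dft\colon\st\to\R^N$ is
Lipschitz. Let $\alpha\colon\st\to[0,\infty)$ be any Lipschitz function with zero
set $\gd$, such as the distance to $\gd$ (or $1$ if $\gd$ is empty). Put
$\w\coloneqq\alpha\dft$, and let $L>0$ be a Lipschitz constant for $\w$. The
following construction and definitions are those of \cite{kvalheim}.

\begin{Lem}\label{lem:semiflow}
The field $\w$ generates a unique continuous semiflow $\Phi_\alpha$ on $\st$.
\end{Lem}

\begin{proof}
Extend each component of $\w$ to a Lipschitz function on $\R^N$ by McShane's
formula $\min_{y\in\st}(\w_i(y)+L\norm{x-y})$. By the Picard-Lindel\"{o}f theorem,
the integral curves of the extension are unique and form a continuous flow. A
curve starting in $\gd$ is constant. A curve starting in $\fs$ is initially a
reparametrized $\vp$-orbit, since $\alpha>0$ on $\fs$. So every curve starting in
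$\st$ stays there for some positive time and hence, as $\st$ is closed, for all
positive time.
\end{proof}

\begin{Def}\label{def:index}
Let $U\subset\st\setminus Z$ be an open neighborhood of $\gd$ in $\st$, and let
$0<\tau\leq1/(3L)$. The \concept{guard index} is
$\Xi_\dft(\gd)\coloneqq I(\Phi_\alpha^\tau,U)$.
\end{Def}

We do not assume that this index exists or that it is independent of $\alpha$,
$U$, and $\tau$; both facts come out of the proof below. In particular it is the
guard index of \cite[Def.~1]{kvalheim}, where $\tau$ is taken sufficiently small.

\begin{Def}\label{def:inflowing}
The guard is \concept{inflowing} if, for some $\alpha$, it is asymptotically
stable under $\Phi_\alpha$. That is, it is Lyapunov stable and attracts every
point of some neighborhood.
\end{Def}

\section{Proofs of Theorems~\ref{th:main} and \ref{th:inflowing}}

\subsection{Proof of Theorem~\ref{th:main}}
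Take any $\alpha$, $U$, and $\tau$ as above, and put $f=\Phi_\alpha^\tau$. Given
$x\in\st$, let $m=\max_{0\leq t\leq\tau}\norm{\w(\Phi_\alpha^t(x))-\w(x)}$. Until
time $\tau$ the orbit of $x$ has speed at most $\norm{\w(x)}+m$, so
$m\leq L\tau(\norm{\w(x)}+m)$. As $L\tau\leq\frac13$, we get
$m\leq\frac12\norm{\w(x)}$, and integrating along the orbit gives
\begin{equation}\label{eq:key}
\norm{f(x)-x-\tau\w(x)}\leq\tfrac12\norm{\tau\w(x)}.
\end{equation}
Hence the fixed point set of $f$ is $\w^{-1}(0)=\gd\cup Z$.

Let $z\in Z$ be a nonisolated point of $M$. The orthogonal projection $\pi$ onto
$T_zM$ is a chart on a neighborhood of $z$ in $M$ that lies in $\fs$. Since $\w$
is tangent to $M$, we have $\norm{\pi\w(x)}>\frac12\norm{\w(x)}$ for all $x\neq z$
near $z$. For these $x$, \eqref{eq:key} gives
\[
\norm{\pi(x-f(x))+\tau\pi\w(x)}<\norm{\tau\pi\w(x)}.
\]
So the straight-line homotopy from $\pi(\id-f)$ to
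$-\tau\pi\w=-\tau\alpha\,\pi\dft$ has no zero on the boundary of a small
coordinate ball $B_z$ about $z$. Since $\tau\alpha>0$ there, (I4) and (I1) give
\[
I(f,B_z)=\ind_{(-\dft)}(z).
\]
If $z$ is isolated in $M$, take $B_z=\{z\}$; both sides are then $1$.

Each fixed point of $f$ lies in exactly one of the sets $U$ and $B_z$, $z\in Z$,
and the semiflow is a homotopy from $\id_\st$ to $f$. By (I2), (I3), and
Lemma~\ref{lem:identity}, the homology of $\st$ is finitely generated, $I(f,U)$ is
defined, and
\begin{equation}\label{eq:sum}
I(f,U)+\sum_{z\in Z}\ind_{(-\dft)}(z)=I(f,\st)=\chi(\st).
\end{equation}
Neither the sum nor $\chi(\st)$ depends on $\alpha$, $U$, or $\tau$. So the guard
index is well defined, and \eqref{eq:main} holds. \hfill$\blacksquare$

\begin{Rem}\label{rem:continuous}
The argument adapts when $\dft$ is only continuous and the other hypotheses,
including the existence of $\vp$, are kept. Choose an open $U\supset\gd$ with
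$\overline U\cap Z=\emptyset$, and small disjoint balls $B_z$ as above whose
closures miss $\overline U$. Choose a continuous $a\colon\st\to[0,1]$ that is $0$
near $\gd$ and $1$ off $U$. For small $\tau>0$ put $f(x)=\vp^{\tau a(x)}(x)$ on
$\fs$ and $f=\id$ on $\gd$. Shrinking $\tau$ deforms $f$ to $\id_\st$. On the
compact set $K=\st\setminus(U\cup\bigcup_zB_z)$ the field $\dft$ has no zero, and
$(f-\id)/\tau\to\dft$ uniformly as $\tau\to0$. So for small $\tau$, \eqref{eq:key}
holds on $K$ with $\w=\dft$, and $f$ maps each $\overline{B_z}$ into its chart.
Then $f$ has no fixed point in $K$, the same homotopy applies on
$\partial B_z\subset K$, and \eqref{eq:sum} follows. Thus \eqref{eq:main} holds
with this $I(f,U)$ as the guard index. By Theorem~\ref{th:main}, it agrees with
Def.~\ref{def:index} when $\dft$ is locally Lipschitz.
\end{Rem}

\subsection{Proof of Theorem~\ref{th:inflowing}}
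Write $\Phi=\Phi_\alpha$, with $\alpha$ as in Def.~\ref{def:inflowing}, and take
$\tau$ as in Def.~\ref{def:index}. Choose an open $U\supset\gd$ such that $\gd$
attracts every point of $\overline U$. For every $t>0$, the fixed point set of
$\Phi^t$ in $U$ is then $\gd$. In particular $U\cap Z=\emptyset$.

Let $\rho$ and $\sigma$ retract open subsets of $\R^N$ onto $\st$ and $\gd$,
respectively, and put
\[
k_s(y)=\rho\big((1-s)y+s\sigma(y)\big),\qquad 0\leq s\leq1.
\]
Each $k_s$ fixes $\gd$ pointwise. So $\gd$ has a neighborhood $V$ in $\st$ on
which all the $k_s$ are defined and take values in $U$. By stability, the forward
orbits from some open $V'\supset\gd$ stay in $V$. The open sets
$(\Phi^t)^{-1}(V')$ cover the compact set $\overline U$, so
$\Phi^T(\overline U)\subset V$ for some $T\geq\tau$.

The homotopy $k_s\circ\Phi^T$ maps $\overline U$ into $U$, so its fixed points in
$U$ form a compact set. It joins $\Phi^T$ to $\sigma\circ\Phi^T$, which retracts
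$U$ onto $\gd$. By (I3), (I4), and Lemma~\ref{lem:identity}, the homology of $\gd$
is finitely generated and
\begin{align*}
\Xi_\dft(\gd)&=I(\Phi^\tau,U)=I(\Phi^T,U)\\
&=I(\sigma\circ\Phi^T,U)=I(\id_\gd,\gd)=\chi(\gd).
\end{align*}
Theorem~\ref{th:main} now gives the stated formula. \hfill$\blacksquare$

\section{Conclusion}
Once the slowed semiflow has been constructed, the only analysis needed for
Theorem~\ref{th:main} is inequality \eqref{eq:key}, and the only global topology
is the index of the identity map. The proof also supplies an explicit range of
times, $0<\tau\leq1/(3L)$, at which the guard index can be computed. In
\cite{kvalheim} the Lipschitz hypothesis is attributed to the use of Yorke's
theorem. Remark~\ref{rem:continuous} shows that continuity suffices if the field
still generates the local semiflow and the guard index is defined with a cutoff.

Two side statements of \cite{kvalheim} go beyond its theorems and are not reproved
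here. One is that the guard index is also well defined for infinite $Z$ whose
closure misses $\gd$. The other is a \v{C}ech version of
Theorem~\ref{th:inflowing} for guards that are not locally contractible. Finally,
\cite{kvalheim} asks for a Conley index theory of hybrid systems. Rivas and Kalies
\cite{rk} have since developed one under the trapping guard condition, a
hypothesis that Theorem~\ref{th:main} does not make.

\end{document}
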